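\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{\bf A short proof of computable error bounds for Edgeworth expansions
in sphericity testing under two-step monotone incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the likelihood ratio test of sphericity for a normal sample with a
two-step monotone pattern of missing values. Sato and Nakagawa (2026) obtained a
computable error bound for the high-dimensional Edgeworth expansion of its null
distribution. We give a short proof of their theorem, with the same constants
and a wider range of the tuning parameter. The test statistic is infinitely
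divisible, and its L\'evy density is an elementary function. One two-sided
inequality for this function gives the positivity of the cumulants, their upper
bounds, and the decay of the characteristic function, which previously needed
three separate arguments. As a supplement, we show that the error has the
expected order uniformly in the sample sizes and dimensions.
\end{abstract}

\noindent{\it Key Words and Phrases}: Edgeworth expansion; Error bound;
L\'evy density; Monotone incomplete data; Sphericity test.

\section{Introduction}\label{sec:intro}

Our subject is the likelihood ratio test (LRT) of
\begin{equation}\label{eq:H0}
H_0:\bm\Sigma=\sigma^2\bm I_p\ \text{ for some }\sigma^2>0
\end{equation}
against all alternatives, where $\bm\Sigma$ is the covariance matrix of a
$p$-variate normal population and a fixed block of coordinates is missing from
part of the sample. When $p$ is comparable to the sample size, the chi-square
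approximation to the null distribution fails. One then wants another
approximation, with an error bound that can be evaluated for the sample at hand.

For complete data the test goes back to \citet{Mauchly}, and its fixed-$p$
theory can be found in \citet{Muirhead}. High-dimensional Edgeworth expansions
with computable error bounds were given by \citet{Wakaki} for sphericity and two
other hypotheses, and by \citet{Akita} for independence. For the determinant of
a sample correlation matrix, \citet{Zhao} recently proved a first-order
expansion that is uniform in the ratio of dimension to sample size.

For two-step monotone data, \citet{CR} found the null moments of the likelihood
ratio, and \citet{SYS} gave fixed-$p$ expansions. \citet[Theorem~2]{SN} carried
Wakaki's error bound over to this setting. Most of their proof consists of three
estimates of infinite series. Positivity of the cumulants is obtained from
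Jensen's inequality, polygamma bounds, and mean value estimates for two
auxiliary quantities, with the complete-data case taken from \citet{Wakaki}.
The cumulants are then bounded above by two successive comparisons of sums with
integrals. Lastly, the characteristic function is bounded through the infinite
product for $|\Gamma(x+iy)|$, a further comparison of sums with integrals, and
an integration of arctangents.

We replace these three estimates by one pointwise estimate, Lemma~\ref{lem:1}.
The cumulants and minus the log-modulus of the characteristic function are all
integrals of a single elementary function $P$ against nonnegative weights. It
therefore suffices to place $P$ between two simpler functions. The upper one
integrates to exactly the cumulant bounds of \citet{SN}. The lower one
integrates to exactly their bound on the characteristic function, and it also
leads to $P>0$, which settles the signs of all the cumulants at once.

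The function $P$ attached to a ratio of gamma functions, and its connection with
infinite divisibility, appear in \citet[Lemma~1 and Corollary~2]{KP}. Their
sufficient conditions for $P\ge0$ do not cover our ratio. L\'evy densities were
used for Edgeworth expansions of weighted gamma sums by \citet{VT}, and Binet's
integral was used for random determinants by \citet{DHR}. The Fourier inversion
and the power series estimate near the origin, which determine the form of the
bound, follow \citet{Wakaki} and \citet{SN}. We prove these steps as well, and
assume no result from either paper.

Section~\ref{sec:LR} introduces the statistic and its moments.
Section~\ref{sec:Edge} states Lemma~\ref{lem:1} and defines the expansion, and
Section~\ref{sec:Error} deduces the error bound, Theorem~\ref{thm:1}.
Section~\ref{sec:Order} adds a uniform estimate of the order of the error, which
is not needed for Theorem~\ref{thm:1}, and Section~\ref{sec:Concl} concludes.
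Lemma~\ref{lem:1} is proved in Appendix~\ref{app:A} and the order estimate in
Appendix~\ref{app:B}.

\section{Likelihood ratio test for sphericity}\label{sec:LR}

Take $N$ independent vectors from $N_p(\bm\mu,\bm\Sigma)$. The first $N_1$ are
observed in full, and the others only in their first $p_1$ coordinates. Put
$p_2=p-p_1$, $n=N-1$, $n_1=N_1-1$, and $\tau=N_1/N$. Throughout, we assume
$H_0$ and
\[
n\ge n_1>p>p_1\ge1 .
\]
Complete data correspond to $\tau=1$.

Let $\bm V$ be the centered matrix of sums of squares and products of the first
$p_1$ coordinates of all $N$ vectors. Let $\bm W$ be the analogous $p\times p$
matrix for the $N_1$ complete vectors, with blocks $\bm W_{ij}$ of size
$p_i\times p_j$, and put
$\bm W_{22\cdot1}=\bm W_{22}-\bm W_{21}\bm W_{11}^{-1}\bm W_{12}$. The
likelihood ratio for \eqref{eq:H0} and the statistic to be studied are
\[
\lambda=\frac{|\bm V/N|^{N/2}\,|\bm W_{22\cdot1}/N_1|^{N_1/2}}
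{\bigl\{(\tr\bm V+\tr\bm W_{22})/(Np_1+N_1p_2)\bigr\}^{(Np_1+N_1p_2)/2}},
\qquad Y=-\frac2N\log\lambda .
\]

To treat the two blocks together, set $w_\ell=1$ for $1\le\ell\le p_1$,
$w_\ell=\tau$ for $p_1<\ell\le p$, and $w_0=p_1+\tau p_2$. Define
\[
r_\ell=\frac12\Bigl(N-\frac{\ell}{w_\ell}\Bigr)\quad(1\le\ell\le p),\qquad
r_0=\frac12\Bigl(N-\frac p{w_0}\Bigr),\qquad
a_\ell=w_\ell r_\ell\quad(0\le\ell\le p).
\]
Sums and products over $\ell$ run from $1$ to $p$. With $d=p(p-1)/4$ and
$m_0=(n_1-p-\frac12)/2$, the definitions give
\begin{equation}\label{eq:par}
\sum_\ell w_\ell=w_0,\qquad \sum_\ell w_\ell(r_0-r_\ell)=d,\qquad
\frac{m_0}{\tau}<r_p=\min_{0\le\ell\le p}r_\ell,\qquad r_0\le\frac n2 .
\end{equation}
The moment formula of \citet{CR} takes the form
\begin{equation}\label{eq:mgf}
\E[e^{zY}]=C^{z}\,\frac{\Gamma(a_0)}{\Gamma(a_0-w_0z)}
\prod_\ell\frac{\Gamma(a_\ell-w_\ell z)}{\Gamma(a_\ell)}\qquad(\re z<r_p),
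\end{equation}
where $C>0$ does not depend on $z$.

We recall why this holds for complex $z$, using standard Wishart theory
\citep[Chapter~3]{Muirhead}. We may take $\sigma^2=1$. Conditioning on the first
$p_1$ coordinates shows that $\bm V$, $\bm W_{22\cdot1}$, and
$\bm W_{22}-\bm W_{22\cdot1}$ are independent standard Wishart matrices with
$n$, $n_1-p_1$, and $p_1$ degrees of freedom. Bartlett's decomposition of the
first two gives independent $X_\ell\sim\chi^2_{2a_\ell}$ and
$X'\sim\chi^2_{2d}$ with
\[
|\bm V|=X_1\cdots X_{p_1},\quad |\bm W_{22\cdot1}|=X_{p_1+1}\cdots X_p,\quad
X_0:=\tr\bm V+\tr\bm W_{22}=X'+\sum_\ell X_\ell .
\]
Thus $e^{Y}=C\prod_\ell(X_\ell/X_0)^{-w_\ell}$, and \eqref{eq:mgf} is
Dirichlet's integral.

\section{Edgeworth expansions}\label{sec:Edge}

For $\re z>0$ we have $(\log\Gamma)''(z)=\int_0^\infty ye^{-zy}(1-e^{-y})^{-1}dy$
\citep[6.4.1]{AS}. Applying this to each factor of \eqref{eq:mgf}, with
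$y=x/w_\ell$, we get
\[
\frac{d^2}{dz^2}\log\E[e^{zY}]=\int_0^\infty xe^{zx}P(x)\,dx,\qquad
P(x)=\sum_\ell\frac{e^{-r_\ell x}}{1-e^{-x/w_\ell}}
-\frac{e^{-r_0x}}{1-e^{-x/w_0}},
\]
the logarithm being analytic for $\re z<r_p$. If $\kappa_q$ denotes the $q$-th
cumulant of $Y$, it follows that, for $q\ge2$ and real $t$,
\begin{equation}\label{eq:LK}
\kappa_q=\int_0^\infty x^{q-1}P(x)\,dx,\qquad
\log\E[e^{it(Y-\kappa_1)}]=\int_0^\infty(e^{itx}-1-itx)\frac{P(x)}x\,dx .
\end{equation}
We compare $P$ with the functions
\begin{align*}
P_-(x)&=\frac1x\Bigl(\sum_\ell w_\ell e^{-r_\ell x}-w_0e^{-r_0x}\Bigr)-e^{-r_0x},\\
P_+(x)&=\frac2{x^2}\bigl\{e^{-u_1x}-e^{-u_2x}+\tau^2(e^{-u_3x}-e^{-u_4x})\bigr\}
-\Bigl(\frac{w_0}x+\frac12\Bigr)e^{-nx/2},
\end{align*}
where
\[
u_1=\frac{n-p_1-\frac12}2,\qquad u_2=\frac{n-\frac12}2,\qquad
u_3=\frac{n_1-p-\frac12}{2\tau},\qquad u_4=\frac{n_1-p_1-\frac12}{2\tau}.
\]

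\begin{lem}\label{lem:1}
Let $S(x)=\sum_\ell e^{-r_\ell x}$. For every $x>0$,
\[
0\le P_-(x)+\tfrac12S(x)<P(x)<P_+(x).
\]
\end{lem}

The proof is in Appendix~\ref{app:A}. Since $P>0$, \eqref{eq:LK} says that $Y$
is infinitely divisible with L\'evy density $P(x)/x$.

Define
\[
T=\frac{Y-\kappa_1}{\sqrt{\kappa_2}},\qquad m=m_0\sqrt{\kappa_2},\qquad
\alpha_j=\frac{\kappa_{j+3}}{(j+3)!\,\kappa_2^{(j+3)/2}}\quad(j\ge0).
\]
Integrating $0<P<P_+$ against $x^{j+2}$ gives
\begin{equation}\label{eq:cum}
0<\alpha_j<\frac{b_j}{m^{j+1}},\qquad
b_j:=\frac{m_0^{j+1}}{(j+3)!\,\kappa_2}\int_0^\infty x^{j+2}P_+(x)\,dx .
\end{equation}
These $b_j$ are the constants of \citet{SN}, because
$\int_0^\infty x^qe^{-ux}dx=q!/u^{q+1}$ yields
\begin{align*}
b_j={}&\frac{2m_0^{j+1}\bigl\{u_1^{-j-1}-u_2^{-j-1}
+\tau^2(u_3^{-j-1}-u_4^{-j-1})\bigr\}}{\kappa_2(j+1)(j+2)(j+3)}\\
&-\frac2{\kappa_2}\Bigl\{\frac1{(j+3)n^2}+\frac{w_0}{(j+2)(j+3)n}\Bigr\}
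\Bigl(\frac{2m_0}n\Bigr)^{j+1}.
\end{align*}

Put $A(z)=\sum_{j\ge0}\alpha_jz^j$, and let $\gamma_{k,j}$ be the coefficient of
$z^j$ in $A(z)^k$. By analyticity, the characteristic function of $T$ is
\begin{equation}\label{eq:series}
\varphi_T(t)=\exp\{-t^2/2+(it)^3A(it)\}\qquad(|t|<r_p\sqrt{\kappa_2}).
\end{equation}
Fix an integer $s\ge0$. Expanding the exponential and keeping the terms with
$k+j\le s$ gives
\[
\varphi_{T,s}(t)=e^{-t^2/2}\Bigl\{1+\sum_{k=1}^s\sum_{j=0}^{s-k}
\frac{\gamma_{k,j}}{k!}(it)^{3k+j}\Bigr\}.
\]
This is the Fourier--Stieltjes transform of the Edgeworth expansion
\begin{equation}\label{eq:Q}
Q_s(x)=\Phi(x)-\phi(x)\sum_{k=1}^s\sum_{j=0}^{s-k}
\frac{\gamma_{k,j}}{k!}h_{3k+j-1}(x),
\end{equation}
in which $\Phi$ is the standard normal distribution function, $\phi=\Phi'$, and
$h_q=(-1)^q\phi^{(q)}/\phi$.

\section{Error bounds}\label{sec:Error}

Write $D(x)=\Pr(T\le x)-Q_s(x)$. Then
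\begin{equation}\label{eq:inv}
2\pi\sup_x|D(x)|\le2\int_0^\infty|\varphi_T(t)-\varphi_{T,s}(t)|\frac{dt}t .
\end{equation}
Indeed, if the integral is finite, L\'evy's inversion formula gives
\[
2\pi\{D(x)-D(y)\}=\int_{-\infty}^\infty\frac{e^{-ity}-e^{-itx}}{it}
\{\varphi_T(t)-\varphi_{T,s}(t)\}\,dt,
\]
and we let $y\to-\infty$, using the Riemann--Lebesgue lemma. Fix
$v\in(0,1/\tau)$. We cut the integral in \eqref{eq:inv} at $mv$, and beyond that
point we bound $\varphi_{T,s}$ and $\varphi_T$ separately.

\paragraph{The range $0<t\le mv$.}
By \eqref{eq:par}, formula \eqref{eq:series} applies here. The series
$B(v)=\sum_{j\ge0}b_jv^j$ converges, since $u_3=m_0/\tau$ is the least of
$u_1,\dots,u_4,n/2$. Let $\beta_{k,j}$ be the coefficient of $v^j$ in $B(v)^k$,
and put
\[
R_{k,q}(v)=\sum_{j\ge q}\beta_{k,j}v^{j-q}
=v^{-q}\Bigl\{B(v)^k-\sum_{j<q}\beta_{k,j}v^j\Bigr\},\qquad c_v=1-2vB(v).
\]
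By \eqref{eq:cum}, $0<\gamma_{k,j}<m^{-k-j}\beta_{k,j}$, and hence
\begin{equation}\label{eq:maj}
\sum_{j\ge q}\gamma_{k,j}t^j\le m^{-k-q}\,t^qR_{k,q}(v).
\end{equation}
In particular, $\zeta=(it)^3A(it)$ satisfies $|\zeta|\le t^3B(v)/m\le t^2vB(v)$.
In the identity
\[
e^{t^2/2}\{\varphi_T(t)-\varphi_{T,s}(t)\}
=\sum_{k=1}^s\frac{(it)^{3k}}{k!}\sum_{j>s-k}\gamma_{k,j}(it)^j
+\sum_{k>s}\frac{\zeta^k}{k!},
\]
we bound the sums over $j$ by \eqref{eq:maj} and the last sum by
$|\zeta|^{s+1}e^{|\zeta|}/(s+1)!$. The contribution of this range to the right
side of \eqref{eq:inv} is then at most
\begin{equation}\label{eq:U1}
\begin{split}
U_1(v)=\frac2{m^{s+1}}\Bigl\{&\sum_{k=1}^s\frac{R_{k,s-k+1}(v)}{k!}
\int_0^{mv}t^{s+2k}e^{-t^2/2}dt\\
&+\frac{B(v)^{s+1}}{(s+1)!}\int_0^{mv}t^{3s+2}e^{-c_vt^2/2}dt\Bigr\}.
\end{split}
\end{equation}

\paragraph{The tail of $\varphi_{T,s}$.}
As $\gamma_{k,j}>0$, the integral $2\int_{mv}^\infty|\varphi_{T,s}(t)|\,dt/t$ is
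at most
\begin{equation}\label{eq:I2}
I_2(v)=2\int_{mv}^\infty\Bigl\{\frac1t+\sum_{k=1}^s\sum_{j=0}^{s-k}
\frac{\gamma_{k,j}}{k!}t^{3k+j-1}\Bigr\}e^{-t^2/2}dt .
\end{equation}
Let $c\in(0,1)$. For $t\ge mv$ we have $1/t\le1/(mv)$ and
$e^{-t^2/2}\le e^{-(1-c)m^2v^2/2}e^{-ct^2/2}$. Inserting these and then
integrating over $(0,\infty)$, we find that $I_2(v)$ is less than
\begin{equation}\label{eq:U2}
U_2(v)=e^{-(1-c)m^2v^2/2}\Bigl(\frac{\sqrt{2\pi/c}}{mv}+J_c\Bigr),
\end{equation}
where
\[
J_c=\sum_{k=1}^s\sum_{j=0}^{s-k}\frac{\gamma_{k,j}}{k!}
\Bigl(\frac c2\Bigr)^{-(3k+j)/2}\Gamma\Bigl(\frac{3k+j}2\Bigr).
\]
If $mv\ge\sqrt2$, we may follow \citet{Akita} and use $2/t\le t$ to bound the
first term of \eqref{eq:I2} by $e^{-m^2v^2/2}$. Then $I_2(v)$ is also less than
\begin{equation}\label{eq:U2t}
\widetilde U_2(v)=e^{-(1-c)m^2v^2/2}(1+J_c).
\end{equation}

\paragraph{The tail of $\varphi_T$.}
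Taking real parts in \eqref{eq:LK} and using $P>P_-$, we have for $t>0$
\[
-\log\bigl|\varphi_T(\sqrt{\kappa_2}\,t)\bigr|
=\int_0^\infty(1-\cos tx)\frac{P(x)}x\,dx
>\int_0^\infty(1-\cos tx)\frac{P_-(x)}x\,dx=:t^2F(t).
\]
Hence $2\int_{mv}^\infty|\varphi_T(t)|\,dt/t$ is at most
\begin{equation}\label{eq:U3}
U_3(v)=2\int_{m_0v}^\infty e^{-t^2F(t)}\frac{dt}t,
\end{equation}
with strict inequality when $U_3(v)$ is finite. To evaluate $F$, put
\[
H(z)=\int_z^\infty\frac{\arctan u}{u^2}\,du
=\frac{\arctan z}z+\frac12\log(1+z^{-2}).
\]
For $r,t>0$,
\[
\int_0^\infty\frac{1-\cos tx}{x}e^{-rx}dx=\frac12\log\Bigl(1+\frac{t^2}{r^2}\Bigr),
\qquad
\int_0^\infty\frac{1-\cos tx}{x^2}e^{-rx}dx=\frac{\pi t}2-rH\Bigl(\frac rt\Bigr).
\]
In each identity both sides vanish as $t\to0$ and have the same derivative in
$t$, namely $t/(r^2+t^2)$ and $\arctan(t/r)$, respectively. The terms $\pi t/2$
cancel because $\sum_\ell w_\ell=w_0$, so
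\begin{equation}\label{eq:F}
t^2F(t)=a_0H\Bigl(\frac{r_0}t\Bigr)-\sum_\ell a_\ell H\Bigl(\frac{r_\ell}t\Bigr)
-\frac12\log\Bigl(1+\frac{t^2}{r_0^2}\Bigr).
\end{equation}
Here $2a_0=np_1+n_1p_2$, while $2a_\ell$ runs through $n,\dots,n-p_1+1$ in the
first block and $n_1-p_1,\dots,n_1-p+1$ in the second. Thus $F(t)$ is the
function $F(t;n,n_1,p_1,p_2)$ of \citet{SN}. Since
$t^2F(t)=(d-1)\log t+O(1)$ as $t\to\infty$, $U_3(v)$ is finite exactly when
$p\ge3$.

\medskip
Adding the three contributions proves the following theorem. The inequality is
also strict when $U_3(v)=\infty$, because $D$ is bounded.

\begin{thm}\label{thm:1}
Assume $H_0$ and $n\ge n_1>p>p_1\ge1$. For every integer $s\ge0$ and every
$v\in(0,1/\tau)$, the expansion \eqref{eq:Q} satisfies
\[
\sup_x\bigl|\Pr(T\le x)-Q_s(x)\bigr|<\frac1{2\pi}\bigl(U_1(v)+I_2(v)+U_3(v)\bigr),
\]
with $U_1$, $I_2$, $U_3$, and $F$ as in \eqref{eq:U1}, \eqref{eq:I2},
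\eqref{eq:U3}, and \eqref{eq:F}. For every $c\in(0,1)$, the term $I_2(v)$ is
less than $U_2(v)$ in \eqref{eq:U2}. It is less than $\widetilde U_2(v)$ in
\eqref{eq:U2t} whenever $mv\ge\sqrt2$, and so in particular whenever
$mv>\sqrt{2\pi/c}$.
\end{thm}

The case $v\in(0,1)$ is Theorem~2 of \citet{SN}, with both of their sufficient
conditions for the use of $\widetilde U_2(v)$. Their $\tau_1$ and
$\kappa_\lambda^{(q)}$ are our $\tau$ and $\kappa_q$.

\section{Order of the error}\label{sec:Order}

The bound in Theorem~\ref{thm:1} is meant for numerical evaluation, and its
order is not apparent when all the parameters vary. The positivity of $P$ lets
us find the order of the error directly, without cutting the Fourier integral.
Put $M=r_p\sqrt{\kappa_2}$, so that $M>m/\tau\ge m$ by \eqref{eq:par}.

\begin{thm}\label{thm:2}
Under the assumptions of Theorem~\ref{thm:1}, if $M^2\ge6s+10$, then
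\begin{align*}
\sup_x\bigl|\Pr(T\le x)-Q_s(x)\bigr|
&\le\frac1\pi\sum_{k=1}^{s+1}\frac{\gamma_{k,s+1-k}}{k!}
\int_0^\infty t^{s+2k}\Bigl(1+\frac{t^2}{M^2}\Bigr)^{-M^2/4}dt\\
&\le C_sM^{-(s+1)},
\end{align*}
where $C_s$ depends only on $s$.
\end{thm}

The proof is in Appendix~\ref{app:B}. In particular, the error is
$O(m^{-(s+1)})$ as $m\to\infty$, even if $p/N_1\to1$ or $\tau\to0$.

\section{Conclusions}\label{sec:Concl}

Under sphericity, the LRT statistic for two-step monotone normal data is
infinitely divisible. The constants $b_j$ and the function $F$ in the error
bound of \citet{SN} are integrals of an upper and a lower bound for its L\'evy
density. This reduces their theorem to Lemma~\ref{lem:1} and the usual Fourier
argument, for complete and incomplete data alike. The same density gives the
order of the error uniformly in the parameters. The method rests on the moment
formula \eqref{eq:mgf}, so it does not address nonnormal populations or the case
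$n_1<p$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:1}}\label{app:A}

By convexity, $e^{-r_\ell x}\ge e^{-r_0x}\{1+(r_0-r_\ell)x\}$. Summing with
weights $w_\ell$ and using \eqref{eq:par}, we get
\begin{equation}\label{eq:tan}
P_-(x)\ge(d-1)e^{-r_0x}.
\end{equation}
Since $d\ge\frac12$ and $S(x)\ge e^{-r_px}\ge e^{-r_0x}$, the first inequality
of the lemma follows.

For $y>0$, the inequalities $\tanh(y/2)<y/2$ and $y<e^y-1$ can be written as
\begin{equation}\label{eq:elem}
\frac1y+\frac12<\frac1{1-e^{-y}}<\frac1y+1 .
\end{equation}
Apply the lower bound to the $p$ positive terms of $P$ and the upper bound to
the subtracted term. This gives $P>P_-+\frac12S$.

For the last inequality, \eqref{eq:elem} and $r_0\le n/2$ show that the
subtracted term exceeds $(w_0/x+\frac12)e^{-nx/2}$. With $y=x/w_\ell$, the
$\ell$-th positive term is
\[
\frac{e^{-a_\ell y}}{1-e^{-y}}
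=\frac{e^{-(a_\ell-3/4)y}-e^{-(a_\ell-1/4)y}}{4\sinh(y/2)\sinh(y/4)}
<\frac2{y^2}\bigl\{e^{-(a_\ell-3/4)y}-e^{-(a_\ell-1/4)y}\bigr\}.
\]
Within each block $a_{\ell+1}=a_\ell-\frac12$, so the right sides telescope.
Their sum is $2x^{-2}(e^{-u_1x}-e^{-u_2x})$ over the first block and
$2\tau^2x^{-2}(e^{-u_3x}-e^{-u_4x})$ over the second. Hence $P<P_+$. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:B}

We first compare $P$ with a mixture of exponentials. Let $\nu$ be the sum over
$\ell$ of a unit mass at $r_\ell$ and $w_\ell$ times Lebesgue measure on
$[r_\ell,N/2]$. It is supported in $[r_p,\infty)$ and has total mass
$p+p(p+1)/4$. Put
\[
P^*(x)=\int e^{-xy}\nu(dy)
=S(x)+\frac1x\Bigl(\sum_\ell w_\ell e^{-r_\ell x}-w_0e^{-Nx/2}\Bigr).
\]
From \eqref{eq:elem} and $r_0<N/2$ we get $P\le P^*$. By \eqref{eq:LK},
\[
10\le M^2\le r_p^2\int y^{-2}\nu(dy)\le p+p(p+1)/4 .
\]
This forces $p\ge5$, and so $1+p/2\le d-1$. Next,
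$w_0(N/2-r_0)=p/2$ implies $w_0(e^{-r_0x}-e^{-Nx/2})/x\le(p/2)e^{-r_0x}$.
Therefore, by \eqref{eq:tan} and Lemma~\ref{lem:1},
\[
P^*(x)\le S(x)+P_-(x)+(1+p/2)e^{-r_0x}\le S(x)+2P_-(x)<2P(x).
\]
Integrating $P\le P^*\le2P$ gives
\begin{equation}\label{eq:nu}
\kappa_2\le\int y^{-2}\nu(dy)\le2\kappa_2,\qquad
\alpha_j\le\frac{\int y^{-j-3}\nu(dy)}{(j+3)\kappa_2^{(j+3)/2}}\le M^{-(j+1)} .
\end{equation}

We now use the classical device of expanding in an auxiliary scale parameter;
see \citet[Chapter~2]{BR}. Fix $t>0$, put $\xi=t/\sqrt{\kappa_2}$, and define
for real $\theta$
\[
f(\theta)=-\xi^2\int_0^\infty\!\!\int_0^1(1-u)e^{i\theta\xi xu}\,du\;xP(x)\,dx .
\]
By \eqref{eq:LK}, $f(\theta)=\theta^{-2}\log\varphi_T(\theta t)$ for
$\theta\ne0$. By \eqref{eq:series}, this equals
$-t^2/2+\theta(it)^3A(i\theta t)$ near $\theta=0$. Hence
$e^{f(1)}=\varphi_T(t)$, and the Taylor polynomial of degree $s$ of $e^f$ about
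$0$ takes the value $\varphi_{T,s}(t)$ at $\theta=1$.

Because $P>0$, differentiation under the integral gives
\[
|f^{(j)}(\theta)|\le|f^{(j)}(0)|=j!\,\alpha_{j-1}t^{j+2}\qquad(j\ge1).
\]
The function $e^{-f}(e^f)^{(s+1)}/(s+1)!$ is a polynomial in
$f',\dots,f^{(s+1)}$ with nonnegative coefficients. Its modulus is thus at most
the coefficient of $\theta^{s+1}$ in $\exp\{\theta t^3A(\theta t)\}$, which is
\[
\Pi(t)=\sum_{k=1}^{s+1}\frac{\gamma_{k,s+1-k}}{k!}\,t^{s+1+2k}.
\]
For $0<\theta\le1$, the bound $P\ge P^*/2$ and the first cosine integral in
Section~\ref{sec:Error} give
\[
-\re f(\theta)\ge\frac1{4\theta^2}\int\log\Bigl(1+\frac{\theta^2\xi^2}{y^2}\Bigr)\nu(dy)
\ge\frac{M^2}4\log\Bigl(1+\frac{t^2}{M^2}\Bigr).
\]
The last step uses $\log(1+\varepsilon z)\ge\varepsilon\log(1+z)$ with
$\varepsilon=\theta^2r_p^2/y^2\le1$ and $z=t^2/M^2$, followed by \eqref{eq:nu}.
Taylor's formula with integral remainder now yields, for every $t>0$,
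\[
|\varphi_T(t)-\varphi_{T,s}(t)|\le\Pi(t)\,(1+t^2/M^2)^{-M^2/4}.
\]
Together with \eqref{eq:inv}, this proves the first inequality of the theorem.

For the second, \eqref{eq:nu} gives
$\gamma_{k,s+1-k}\le\binom s{k-1}M^{-(s+1)}$. The integrals in the theorem
decrease as $M$ increases, and they are finite at $M^2=6s+10$ because
$s+2k\le3s+2$. \qed

\end{document}
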